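# One Sequential Test Is in Equilibrium Against Every Number of Byzantine Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sequential binary hypothesis testing with $s$ sensors, $c<s/2$ of which are controlled by an adversary. When $c$ is known, Li, Mo and Hao showed that a voting rule and a flip attack form a Nash equilibrium with value $(s-2c)I$, where $I$ is the smaller Kullback–Leibler divergence between the hypotheses. We give an explicit detector that does not know $c$ and attains this equilibrium for all $c$ at once, including $c=0$. For any prescribed error exponents at the different values of $c$, its Average Sample Number (ASN) is optimal up to an additive constant. Under a second moment condition, a second detector is simultaneously within $o(1)$ samples of the best detector designed for each known $c$, provided that the exponents satisfy explicit inequalities. Reversing any of these inequalities forces a loss of first order. We also find the exact performance region for several hypotheses and non-identical sensors.

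## I. INTRODUCTION

A sensor network that is protected against data falsification may spend most of its life under a small attack or under none. Its designer rarely knows how many sensors have been captured, and would prefer not to pay for captures that have not occurred.

Li, Mo and Hao [1] model sequential detection with $c$ compromised sensors as a game. The payoff is the limiting ratio of $\log(1/\text{error probability})$ to the ASN. Their main theorem exhibits an equilibrium with value $(s-2c)I$, in which the detector is tuned to $c$. If only a bound $\bar c$ is known, their guarantee falls to $(s-\bar c-c)I$. They leave open whether one rule can be optimal both with and without an attack.

We answer this question affirmatively and strengthen the equilibrium theorem as follows.

1. One explicit detector attains $(s-2c)I$ for every $c<s/2$ (Theorem 3). This needs only the assumptions of [1].
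2. For arbitrary error requirements at the different attack sizes, one rule minimizes all the worst-case ASNs up to an additive constant (Corollary 1).
3. For a sharply described range of error requirements, the equilibrium holds for all $c$ at once up to an additive $o(1)$ in the ASN (Theorem 4). The criterion of [1] only controls the ASN up to a factor $1+o(1)$.

*Related Work:*

Sequential testing goes back to Wald's Sequential Probability Ratio Test (SPRT) [2]. The game and the flip attack used here are those of [1], and the voting rule was carried over to distributed networks in [3]. For a fixed sample size, Ren, Yan and Mo [4] characterize the trade-off between performance with and without an attack, and also consider an unknown number of compromised sensors. Their exponents are governed by the Chernoff information, which is smaller than $I$. Their trade-off is present in general, though it disappears for symmetric distributions.

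Sums of the smallest local statistics appear in [4] and in the Low-Sum-CUSUM rule of Fellouris, Bayraktar and Lai [5] for Byzantine change detection; see also [6]. Product mixtures of likelihood ratios are standard in multichannel detection [7]. Our first detector uses both ideas. What is new in it is that all attack sizes are tested together, with thresholds chosen so that only the test for the true size delays the decision.

Our additive lower bound is in the spirit of Lorden's analysis of nearly optimal tests [8]. Second-order terms given by Gaussian maxima are known from multihypothesis testing [9]. Other adversarial models of sequential testing are treated to first order in [10] and [11]. The region found in [11] has a product form, as does that of our Theorem 5.

Section II sets up the game. Section III contains the equilibrium results, and Section IV treats several hypotheses and non-identical sensors. Section V gives an example and Section VI concludes. Auxiliary proofs are in the Appendix.

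*Notations:* We write $x^+=\max\{x,0\}$ and $\bar\theta=1-\theta$, and $x\sim y$ means $x/y\to1$. Positive constants $C$ and $\kappa$ may change from line to line. They depend only on $s$, on the observation laws and, when one has been fixed, on the vector $\mathbf w$ introduced below.

## II. PROBLEM FORMULATION

### A. Binary Hypothesis Testing

Let $\mathcal S=\{1,\dots,s\}$. Given the state $\theta\in\{0,1\}$, the observations $x_i(n)$, $i\in\mathcal S$, $n\ge1$, are i.i.d. with law $\mu_\theta$.

**Assumption 1.** The laws $\mu_0,\mu_1$ are mutually absolutely continuous. With $\ell_\theta=\log(d\mu_\theta/d\mu_{\bar\theta})$, the divergences $I_\theta=\int\ell_\theta\,d\mu_\theta$ lie in $(0,\infty)$.

We fix finite versions with $\ell_0=-\ell_1$ and put $I=\min\{I_0,I_1\}$. The following conditions are used only where they are named.

- **(M2)** The variance $v_\theta^2$ of $\ell_\theta$ under $\mu_\theta$ is finite for both $\theta$.
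- **(ME)** $\int e^{t\ell_\theta}d\mu_\theta<\infty$ for some $t>0$ and both $\theta$.

Condition (ME) implies (M2), because $\int e^{-\ell_\theta}d\mu_\theta=1$. It holds for Gaussian shifts and for finite alphabets.

The fusion center receives reports $x_i'(n)$. The evidence for $\theta$ from a sensor $i$, or from a set $J$ of sensors, is
$$S_i^\theta(n)=\sum_{t\le n}\ell_\theta(x_i'(t)),\qquad S_J^\theta(n)=\sum_{i\in J}S_i^\theta(n).$$

### B. Byzantine Attack

**Assumption 2.** The attacker knows $\theta$, the two laws and the detector. Before sampling starts, it selects a set of sensors, possibly at random. It chooses their reports using their own observations and private randomness. The remaining sensors are honest and report their observations.

This is the information structure of [1]. Let $\mathcal G_c$ be the class of attacks on at most $c$ sensors. Fix an integer $\bar c<s/2$. One may take $\bar c=\lfloor(s-1)/2\rfloor$, which uses no knowledge of the attack beyond an honest majority. The indices $c,j,k$ range over $\{0,\dots,\bar c\}$.

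Call an attack *deterministic* if a fixed set of sensors reports fixed sequences. Every attack in $\mathcal G_c$ is a mixture of deterministic attacks on exactly $c$ sensors: enlarge the selected set to size $c$ and condition on its reports. It therefore suffices to prove upper bounds on errors and delays for deterministic attacks.

### C. Performance Metric

A detector $f$ consists of a stopping time $T$ and a decision $d\in\{0,1\}$ taken at time $T$. It may use a private random seed, which the attacker does not see. Events such as $\{d=\theta\}$ are understood to include $T<\infty$. Define
$$\alpha(f,g)=\max_\theta\mathbb P^g_\theta(d=\bar\theta),\qquad D(f,g)=\max_\theta\mathbb E_\theta^g[T].$$
Let $\alpha_c(f)$ and $D_c(f)$ be their suprema over $g\in\mathcal G_c$.

The payoff of [1] applies to a family $f=(f_\lambda)$ with finite delays and $\alpha(f_\lambda,g)\to0$. It is
$$\gamma(f,g)=\liminf_{\lambda\to\infty}\frac{\log(1/\alpha(f_\lambda,g))}{D(f_\lambda,g)}.$$

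For finer statements, we prescribe an error level for each attack size. Given a *profile* $\mathbf b=(b_0,\dots,b_{\bar c})$ with positive entries, let
$$\Delta(\mathbf b)=\{f:\ \alpha_c(f)\le e^{-b_c}\text{ for all }c\}.$$
Asymptotic statements use $\mathbf b=\lambda\mathbf w$, where $\mathbf w$ is a fixed positive vector and $\lambda\to\infty$. Put
$$u_k(\mathbf w)=\max_j\frac{w_j}{s-j-k}. \tag{1}$$

## III. EQUILIBRIUM STRATEGY PAIRS

### A. Preliminary Results

Both lemmas below are proved in the Appendix.

**Lemma 1.** *Let $S(n)=\sum_{t\le n}\ell_\theta(x(t))$ for an i.i.d. stream $x$, and let $\epsilon>0$.*

*(a) If $x$ has law $\mu_{\bar\theta}$, then $e^{S(n)}$ is a mean-one martingale and $\mathbb P(\sup_{n\ge0}S(n)\ge y)\le e^{-y}$.*

*(b) If $x$ has law $\mu_\theta$, then $\mathbb P(S(n)\le y)\le e^{y/2}\varrho^n$ for some $\varrho<1$. Also $\mathbb P(S(n)\le(I_\theta-\epsilon)n)\le e^{-\kappa_\epsilon n}$ for some $\kappa_\epsilon>0$.*

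*(c) If $x$ has law $\mu_\theta$, then $\mathbb P(S(n)\ge(I_\theta+\epsilon)n)$ is $o(1/n)$ under (M2) and exponentially small under (ME).*

Suppose that the state is $\theta$ and that $H$ is a set of $s-k$ honest sensors. Call $(j,J)$ a *pair* if $J\subseteq H$ and $|J|=s-j-k$. Every such $J$ is nonempty, since $2\bar c<s$. Define
$$\sigma_k^\theta(\mathbf b)=\inf\{n\ge1:\ S_J^\theta(n)\ge b_j\text{ for every pair }(j,J)\},\qquad m_k^\theta(\mathbf b)=\mathbb E[\sigma_k^\theta(\mathbf b)].$$
The mean $m_k^\theta$ does not depend on $H$. It will turn out to be the optimal ASN up to a constant.

**Lemma 2.** *(a) Let $\rho$ be an integrable stopping time of a filtration to which the honest observations are adapted, and of which their future values are independent. Put $Y=\max_{(j,J)}(b_j-S_J^\theta(\rho))^+$. Then*
$$m_k^\theta(\mathbf b)\le\mathbb E[\rho]+C(1+\mathbb E[Y]).$$

*(b) As $\lambda\to\infty$, $\sigma_k^\theta(\lambda\mathbf w)/\lambda\to u_k(\mathbf w)/I_\theta$ in $L^1$, and $\mathbb E[\sigma_k^\theta(\lambda\mathbf w)^2]=O(\lambda^2)$.*

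### B. Attack Strategy

In the flip attack on a set $B$, the sensors of $B$ report independent i.i.d. streams with law $\mu_{\bar\theta}$. Let $\mathbb Q_{\theta,B}$ and $\mathbb E_{\theta,B}$ denote the resulting law and expectation. Let $g_c^*$ be the flip attack on a uniformly random set of $c$ sensors.

If $A,B,J$ partition $\mathcal S$, then $\mathbb Q_{\theta,B}$ and $\mathbb Q_{\bar\theta,A}$ differ only on the streams in $J$. Hence, for a stopping time $\rho$ and an event $E\subseteq\{\rho<\infty\}$ determined by time $\rho$,
$$\mathbb Q_{\bar\theta,A}(E)=\mathbb E_{\theta,B}\big[e^{-S_J^\theta(\rho)};E\big]. \tag{2}$$
We also use Wald's lower bound on the ASN [2]. If $\mathbb E_{\theta,B}[T]<\infty$, it gives
$$|J|\,I_\theta\,\mathbb E_{\theta,B}[T]\ \ge\ \mathbb Q_{\theta,B}(d=\theta)\log\frac1{\mathbb Q_{\bar\theta,A}(d=\theta)}-\log2. \tag{3}$$

Part (a) of the next theorem is the converse of [1], adapted to a random set. Part (b) is nonasymptotic.

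**Theorem 1.** *(a) Every family $f$ satisfies $\gamma(f,g_c^*)\le(s-2c)I$.*

*(b) Let $f\in\Delta(\mathbf b)$, $|B|=k$ and $b_{\max}=\max_jb_j$. Then*
$$\mathbb E_{\theta,B}[T]\ge m_k^\theta(\mathbf b)-C\,(1+b_{\max}e^{-b_k}).$$

*Proof.* (a) Let $p=\binom sc\alpha(f_\lambda,g_c^*)$, which tends to zero. The error under the flip attack on any fixed set of size $c$ is at most $p$. For each $B$ of size $c$, apply (3) with a disjoint set $A$ of size $c$. Averaging over $B$ gives
$$(s-2c)I_\theta\,\mathbb E_\theta^{g_c^*}[T]\ge(1-p)\log(1/p)-\log 2.$$
Now take the $\theta$ with $I_\theta=I$.

(b) We may assume $\mathbb E_{\theta,B}[T]<\infty$. Take $H=\mathcal S\setminus B$ and $\rho=T$ in Lemma 2(a). It remains to bound $\mathbb E[Y]$.

For a pair $(j,J)$, the set $A=H\setminus J$ has $j$ elements. By (2),
$$\mathbb E_{\theta,B}\big[e^{b_j-S_J^\theta(T)};d=\theta\big]=e^{b_j}\,\mathbb Q_{\bar\theta,A}(d=\theta)\le1.$$
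There are at most $2^s$ pairs, and $x^+\le e^x$. Hence $\mathbb E[Y;d=\theta]\le2^s$.

The event $\{d=\bar\theta\}$ has probability at most $e^{-b_k}$, and
$$Y\le b_{\max}+\sum_{i\in H}\sup_{n\ge0}S_i^{\bar\theta}(n).$$
Each supremum has mean at most 1 by Lemma 1(a). Thus $\mathbb E[Y]\le2^s+s+b_{\max}e^{-b_k}$. ∎

### C. Detection Strategy

Let $R_j^\theta(n)$ be the sum of the $s-j$ smallest among the numbers $S_i^\theta(n)^+$, that is,
$$R_j^\theta(n)=\min_{|A|=j}\ \sum_{i\notin A}S_i^\theta(n)^+.$$
The detector $f^{\mathbf b}$ stops at the first time $n\ge1$ at which, for some $\theta$,
$$R_j^\theta(n)\ge b_j+s\log2\qquad\text{for all }j=0,\dots,\bar c. \tag{4}$$
It then decides that $\theta$, breaking ties arbitrarily. Denote its stopping time by $T^{\mathbf b}$.

**Theorem 2.** *For every profile, $f^{\mathbf b}\in\Delta(\mathbf b)$. Moreover, for all $\theta$, $k$ and $g\in\mathcal G_k$,*
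$$\mathbb E_\theta^g[T^{\mathbf b}]\le m_k^\theta(\mathbf b)+C.$$

*Proof.* Let the state be $\bar\theta$, and let the compromised set $A$ have size $j$. By Lemma 1(a) and independence,
$$M(n)=\prod_{i\notin A}\frac{1+e^{S_i^\theta(n)}}2$$
is a nonnegative mean-one martingale. Since $1+e^x\ge e^{x^+}$, we have $M(n)\ge2^{-s}e^{R_j^\theta(n)}$. A decision $\theta$ therefore requires $\sup_nM(n)\ge e^{b_j}$. By Ville's maximal inequality, this has probability at most $e^{-b_j}$.

Now let the state be $\theta$, and let the honest set $H$ have size $s-k$. For any $A$ of size $j$, the set $H\setminus A$ contains some $J$ of size $s-j-k$, and $\sum_{i\notin A}S_i^\theta(n)^+\ge S_J^\theta(n)$. So, whatever the compromised sensors report,
$$T^{\mathbf b}\le\sigma_k^\theta(\mathbf b'),\qquad\text{where } b_j'=b_j+s\log2. \tag{5}$$
Apply Lemma 2(a) to the profile $\mathbf b'$ with $\rho=\sigma_k^\theta(\mathbf b)$. Then $Y\le s\log2$, so $m_k^\theta(\mathbf b')\le m_k^\theta(\mathbf b)+C$. ∎

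Theorems 1(b) and 2 show that one rule is nearly optimal for all attack sizes and both states.

**Corollary 1.** *For every profile $\mathbf b$, every $f\in\Delta(\mathbf b)$ with stopping time $T$, and all $\theta,k$,*
$$\sup_{g\in\mathcal G_k}\mathbb E_\theta^g[T^{\mathbf b}]\le\mathbb E_\theta^{g_k^*}[T]+C\,(1+b_{\max}e^{-b_k}).$$
*For $\mathbf b=\lambda\mathbf w$ the last term is bounded. By Lemma 2(b),*
$$\inf_{f\in\Delta(\lambda\mathbf w)}D(f,g_k^*)\ \sim\ D_k(f^{\lambda\mathbf w})\ \sim\ \lambda u_k(\mathbf w)/I. \tag{6}$$

We now choose the profile. Let $w_c^*=\sqrt{s-2c}$, and let $f^*$ be the family $(f^{\lambda\mathbf w^*})$.

**Theorem 3.** *The family $f^*$ forms a Nash equilibrium with $g_c^*$ for every $c\le\bar c$. That is, for every family $f$ and every $g\in\mathcal G_c$,*
$$\gamma(f,g_c^*)\le\gamma(f^*,g_c^*)=(s-2c)I\le\gamma(f^*,g).$$

*Proof.* The inequality of arithmetic and geometric means gives
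$$\sqrt{(s-2j)(s-2c)}\le s-j-c, \tag{7}$$
with equality only for $j=c$. Hence $u_c(\mathbf w^*)=1/\sqrt{s-2c}$. By (6), the delay under any $g\in\mathcal G_c$ is at most $(1+o(1))\lambda/(I\sqrt{s-2c})$. By Theorem 2, the error is at most $e^{-\lambda\sqrt{s-2c}}$. Thus $\gamma(f^*,g)\ge(s-2c)I$, and Theorem 1(a) supplies the rest. ∎

**Remark 1.** At $c=0$, the detector $f^*$ attains $sI$, the performance of the SPRT with $s$ trusted sensors. This settles the question raised in [1]. Smaller attacks lead to both an earlier and a more reliable decision, and (7) shows that these two gains can be balanced at all attack sizes.

**Remark 2.** The proof of Theorem 2 uses only the honest streams. So $f^*$ keeps its guarantees when the attacker sees all observations. The rule needs one sort per time step. Unlike voting, it also needs real-valued reports.

### D. Equilibrium up to a Vanishing Number of Samples

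We now compare with a designer who knows $c$, has no requirement at any larger attack size, and is scored only on the delay under the flip attack. The best this designer can do is
$$V_c(b)=\inf\{D(f,g_c^*):\ \alpha_c(f)\le e^{-b}\}.$$
Take $\bar c=c$ and $b_0=\dots=b_c=b$ in Theorems 1(b) and 2. This gives
$$V_c(b)=\max_\theta m_c^\theta(b,\dots,b)+O(1)\sim\frac b{(s-2c)I}. \tag{8}$$
The next term is derived in the Appendix.

**Corollary 2.** *Assume (M2). Let $r=s-2c$, and let $h$ be the expected sum of the $r$ largest among $s-c$ independent standard normal variables. Then*
$$V_c(b)=\max_\theta\left\{\frac b{rI_\theta}+\frac{h\,v_\theta\sqrt b}{(rI_\theta)^{3/2}}\right\}+o(\sqrt b).$$

The payoff $\gamma$ cannot see this second term. We show that one detector matches $V_c$ in this term and also in the constant term, for all $c$ together. Call $\mathbf w$ *separated* if
$$\frac{w_j}{s-j-k}<\frac{w_k}{s-2k}\qquad\text{for all }j\ne k. \tag{9}$$
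By (7), $\mathbf w^*$ is separated, and so is every vector close to it.

**Theorem 4.** *Assume (M2), and let $\mathbf w$ be separated. There is a function $\varepsilon(\lambda)\to0$, exponentially small in $\lambda$ under (ME), such that (a) and (b) hold for all large $\lambda$.*

*(a) Let $f_0,\dots,f_{\bar c}$ be any detectors with $\alpha_c(f_c)\le e^{-\lambda w_c}$, and let $T_0,\dots,T_{\bar c}$ be their stopping times. There is one detector $f^\dagger\in\Delta(\lambda\mathbf w)$ whose stopping time satisfies*
$$\sup_{g\in\mathcal G_c}\mathbb E_\theta^g[T^\dagger]\le\mathbb E_\theta^{g_c^*}[T_c]+\varepsilon(\lambda)\qquad\text{for all }c\text{ and }\theta.$$

*(b) There is one $f^\dagger\in\Delta(\lambda\mathbf w)$ with $D_c(f^\dagger)\le V_c(\lambda w_c)+\varepsilon(\lambda)$ for all $c$. For every $c$, every $g\in\mathcal G_c$ and every $f$ with $\alpha_c(f)\le e^{-\lambda w_c}$, it satisfies*
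$$D(f^\dagger,g)-\varepsilon(\lambda)\le D(f^\dagger,g_c^*)\le D(f,g_c^*)+\varepsilon(\lambda).$$

*(c) Suppose instead that (9) is strictly reversed for some $j\ne k$. Then, for large $\lambda$, every $f\in\Delta(\lambda\mathbf w)$ has $D(f,g_k^*)\ge V_k(\lambda w_k)+\kappa\lambda$.*

The detector $f^\dagger$ identifies suspicious sensors before $f_k$ is likely to stop. It replaces their reports by simulated flipped data and hands the result to $f_k$. In effect, this reduces the attack to the flip attack. The main point to check is that the replacement does not inflate the error probability, even by a constant factor.

*Proof.* Part (c) follows from (6) and (8), because then $u_k(\mathbf w)>w_k/(s-2k)$.

For (b), apply (a) to detectors with $D(f_c,g_c^*)\le V_c(\lambda w_c)+e^{-\lambda}$, and absorb $e^{-\lambda}$ into $\varepsilon$. The two-sided inequality follows because $V_c(\lambda w_c)$ is a lower bound for both $D(f^\dagger,g_c^*)$ and $D(f,g_c^*)$.

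We prove (a) in five steps. Write $b_k=\lambda w_k$ and $u_k=w_k/(s-2k)$.

*Step 1: checkpoints.* For $\delta\in(0,1/2)$, put
$$a_k=(1-2\delta)\lambda u_k,\qquad n_k^\theta=\lceil(1-\delta)\lambda u_k/I_\theta\rceil.$$
By (9), we can fix $\delta$ and $\kappa_0\in(0,\min_jw_j]$, independent of $\lambda$, such that
$$(s-j-k)a_k\ge b_j+\kappa_0\lambda\quad(j\ne k),\qquad(s-2k+1)a_k\ge b_k+\kappa_0\lambda. \tag{10}$$
Say that a stream *passes check* $(\theta,k)$ if its evidence $S^\theta(n_k^\theta)$ is at least $a_k$. By Lemma 1, a $\mu_{\bar\theta}$-stream passes with probability at most $e^{-a_k}$, and a $\mu_\theta$-stream fails with probability at most $e^{-\kappa\lambda}$.

*Step 2: preparing the $f_k$.* First, apply a uniformly random permutation of the sensors to the input of $f_k$. This does not increase $\alpha_k(f_k)$. It makes $\mathbb E_{\theta,B}[T_k]$ equal to the original $\mathbb E_\theta^{g_k^*}[T_k]$ for every $B$ of size $k$.

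Next, let $C_0=(\bar c+1)2^s+1$ and $\eta=2C_0e^{-\kappa_0\lambda}$. With probability $\eta$, run $f^{2\mathbf b}$ in place of $f_k$. For large $\lambda$, this adds $O(\eta\lambda)$ to the delay and gives
$$\alpha_k(f_k)\le(1-\eta)e^{-b_k}+\eta e^{-2b_k}\le(1-\eta/2)e^{-b_k}. \tag{11}$$
From now on, $f_k$ denotes the modified detector.

*Step 3: the detector.* We run the backup rule $f^{2\mathbf b}$ in parallel with one branch for each $(\theta,k)$. The detector $f^\dagger$ stops at the first declaration by any of them and adopts it.

Branch $(\theta,k)$ has its own seed for $f_k$. It also has independent simulated streams $y_1,\dots,y_s$, each i.i.d. with law $\mu_{\bar\theta}$. For $|B|=k$, let $z^B$ be the array with stream $y_i$ for $i\in B$ and stream $x_i'$ for $i\notin B$. At time $n_k^\theta$, the branch finds the set $U$ of sensors whose reports pass check $(\theta,k)$, and acts as follows.

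- If $|U|<s-k$, it never declares.
- If $|U|>s-k$, it declares $\theta$ at once.
- If $|U|=s-k$, it sets $B=\mathcal S\setminus U$. Provided that no $y_i$ with $i\in B$ passes the check, it runs $f_k$ on $z^B$, starting from time 1. If $f_k$ decides $\theta$ at time $T_k$, the branch declares $\theta$ at time $\max\{T_k,n_k^\theta\}$. In every other case it never declares.

*Step 4: error probability.* Let the state be $\bar\theta$, and consider a deterministic attack on a set $A$ of size $j$. We bound the probability that each component ever declares $\theta$.

The backup does so with probability at most $e^{-2b_j}\le e^{-b_j-\kappa_0\lambda}$.

A branch $(\theta,k)$ with $k\ne j$ can declare only if at least $s-j-k$ honest sensors pass. By independence and (10), this has probability at most $2^se^{-b_j-\kappa_0\lambda}$.

For branch $(\theta,j)$, the same bound applies to the event that at least $s-2j+1$ honest sensors pass. Outside that event, a declaration forces $|U|=s-j$ and $A\subseteq U$. So the replaced set $B$ is disjoint from $A$.

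For each such $B$, let $E_B$ be the following property of a data array and a seed: the streams that pass are exactly those outside $B$, and $f_j$ decides $\theta$. If the branch declares after replacing $B$, then $z^B$ has property $E_B$.

The sensors in $B$ are honest, so their streams have law $\mu_{\bar\theta}$, like the simulated ones. The reports from $A$ are fixed. Hence $z^B$ has the same law as the report array $x'$. The properties $E_B$ are mutually exclusive, and so
$$\sum_B\mathbb P(z^B\text{ has }E_B)=\sum_B\mathbb P(x'\text{ has }E_B)\le\mathbb P(f_j\text{ decides }\theta\text{ on }x')\le\alpha_j(f_j).$$

Adding these bounds and using (11),
$$\alpha_j(f^\dagger)\le(1-\eta/2)e^{-b_j}+C_0e^{-b_j-\kappa_0\lambda}=e^{-b_j}.$$

*Step 5: delay.* Let the state be $\theta$, and consider a deterministic attack on a set $B$ of size $k$. Write $n=n_k^\theta$. The array $z^B$ of branch $(\theta,k)$ is defined whether or not the branch selects $B$, and it has law $\mathbb Q_{\theta,B}$. Let $(T_k,d_k)$ be the outcome of $f_k$ on this array. We may assume $\mathbb E[T_k]<\infty$.

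Let $G$ be the event that all honest sensors pass check $(\theta,k)$, that no $y_i$ with $i\in B$ passes it, and that $d_k=\theta$. By Step 1 and (11), $\mathbb P(G^c)\le Ce^{-\kappa\lambda}$.

On $G$, either $|U|>s-k$ or $U=\mathcal S\setminus B$. In both cases $T^\dagger\le\max\{T_k,n\}$. On $G^c$, we bound $T^\dagger$ by the backup's stopping time. By (5), this is at most $\sigma_k^\theta(3\lambda\mathbf w)$ for large $\lambda$. The Cauchy–Schwarz inequality and Lemma 2(b) now give
$$\mathbb E[T^\dagger]\le\mathbb E_{\theta,B}[T_k]+n\,\mathbb Q_{\theta,B}(T_k<n,\ d_k=\theta)+C\lambda e^{-\kappa\lambda}. \tag{12}$$

Partition $\mathcal S\setminus B$ into $A$ and $J$, with $|A|=k$ and $|J|=s-2k$. Split the event in (12) according to whether $S_J^\theta(n)\le(1-\delta/2)b_k$. Applying (2) at time $n$, with $\mathbb Q_{\bar\theta,A}(d_k=\theta)\le e^{-b_k}$, yields
$$\mathbb Q_{\theta,B}(T_k<n,\ d_k=\theta)\le e^{-\delta b_k/2}+\sum_{i\in J}\mathbb Q_{\theta,B}\big(S_i^\theta(n)>(1-\delta/2)\lambda u_k\big).$$
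For large $\lambda$, we have $(1-\delta/2)\lambda u_k\ge(1+\delta/4)I_\theta n$. By Lemma 1(c), the middle term of (12) is therefore $o(1)$ under (M2) and exponentially small under (ME).

None of these remainder bounds depends on the attack or on the original $f_k$. Together with Step 2, they prove (a). ∎

**Remark 3.** One may take for $f_0$ any SPRT on all $s$ sensors with errors at most $e^{-\lambda w_0}$. Without an attack, $f^\dagger$ then meets the same error bound and uses at most $o(1)$ more samples on average. It still withstands the capture of any minority of the sensors.

## IV. EXTENSIONS

Let the state take $M\ge2$ values, and count every decision other than the true state as an error. Under state $\theta$, sensor $i$ observes an i.i.d. stream with law $\mu_{\theta,i}$, independently of the other sensors. For $\theta\ne\theta'$, assume that the divergence $K_i(\theta,\theta')$ of $\mu_{\theta,i}$ from $\mu_{\theta',i}$ is positive and finite. For $0\le t\le2\bar c$, put
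$$F(t)=\min_{\theta\ne\theta'}\ \min_{|J|=s-t}\ \sum_{i\in J}K_i(\theta,\theta').$$

Call a positive vector $(\gamma_0,\dots,\gamma_{\bar c})$ *achievable* if some family has finite worst-case delays, satisfies $\alpha_{\bar c}(f_\lambda)\to0$, and obeys
$$\liminf_{\lambda\to\infty}\frac{\log(1/\alpha_c(f_\lambda))}{D_c(f_\lambda)}\ge\gamma_c\qquad\text{for all }c.$$

**Theorem 5.** *A positive vector is achievable if and only if $\gamma_j\gamma_k\le F(j+k)^2$ for all $j,k$.*

*Proof.* For necessity, choose $\theta,\theta',J$ attaining $F(j+k)$. Split $\mathcal S\setminus J$ into $A$ and $B$, of sizes $j$ and $k$. Under $\theta$, let $B$ imitate state $\theta'$. Under $\theta'$, let $A$ imitate state $\theta$. The two report laws differ only on $J$. As in (3), Wald's bound gives
$$F(j+k)D_k\ge(1-\alpha_k)\log(1/\alpha_j)-\log2.$$
Thus $\log(1/\alpha_j)\le(1+o(1))F(j+k)D_k$. Multiplying by the same inequality with $j$ and $k$ exchanged gives the condition.

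For sufficiency, let $b_j=\lambda\sqrt{\gamma_j}$. Form $R_j^{\theta,\theta'}$ as before, using the log-likelihood ratios of $\theta$ against $\theta'$. Declare $\theta$ once
$$R_j^{\theta,\theta'}(n)\ge b_j+\log(2^sM)\qquad\text{for all }j\text{ and all }\theta'\ne\theta.$$
Under state $\theta'$ with $j$ compromised sensors, the martingale argument of Theorem 2 bounds the probability of each wrong declaration by $e^{-b_j}/M$. Hence $\alpha_j\le e^{-b_j}$.

Now let the state be $\theta$, with $k$ compromised sensors, and fix $\epsilon\in(0,1/2)$. By Lemma 1(b), outside an event of probability at most $sMe^{-\kappa_\epsilon n}$, every honest log-likelihood ratio at time $n$ exceeds $(1-\epsilon)nK_i(\theta,\theta')$. In that case,
$$R_j^{\theta,\theta'}(n)\ge(1-\epsilon)nF(j+k)\ge(1-\epsilon)n\sqrt{\gamma_j\gamma_k}.$$
For large $\lambda$ and every $n\ge\lambda/((1-2\epsilon)\sqrt{\gamma_k})$, this clears all the thresholds. Summing the tail probabilities and letting $\epsilon\to0$ gives $D_k\le(1+o(1))\lambda/\sqrt{\gamma_k}$. The required ratio follows. ∎

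**Remark 4.** Since $F$ is decreasing, Theorem 5 with $\bar c=c$ shows that the optimal performance for known $c$ is $F(2c)$. The largest fraction of these optima that one detector can secure for all $c$ is therefore
$$\min_{j,k}\frac{F(j+k)}{\sqrt{F(2j)F(2k)}}.$$
For identical sensors, $F(t)$ is proportional to $s-t$. By (7), the fraction is then 1 for any number of hypotheses.

For non-identical sensors it can be smaller. Take three Gaussian shift sensors with divergences $1,1,q$, where $q\ge1$, and let $M=2$ and $\bar c=1$. Then $F(0)=2+q$, $F(1)=2$ and $F(2)=1$. Ignorance of $c$ is free to first order exactly when $q\le2$.

## V. NUMERICAL EXAMPLE

Take $s=10$, $\bar c=4$ and observation laws $N(\pm1,1)$, as in the experiment of [1]. The entries below are limits computed from the theorems, not simulation results.

| Compromised sensors $c$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
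| Guarantee on $\gamma/I$ in [1], with $c$ unknown | 6 | 5 | 4 | 3 | 2 |
| $\gamma/I$ for $f^*$, equal to the optimum for known $c$ | 10 | 8 | 6 | 4 | 2 |
| ASN of $f^{\mathbf b}$ relative to voting, at the same error guarantees | 0.60 | 0.67 | 0.75 | 0.86 | 1 |

For the last row, the voting rule with threshold $\lambda$ guarantees the exponents $b_c=(6-c)\lambda$ and has delay asymptotic to $\lambda/I$ [1]. By (6), the rule (4) with this profile has delay asymptotic to $6\lambda/((10-c)I)$.

## VI. CONCLUSION

With identical sensors, the equilibrium performance $(s-2c)I$ can be reached without knowing $c$. The explicit rule (4) does so, and for any fixed error exponents its ASN is optimal up to a constant. For separated exponents and finite variances, the cost of not knowing $c$ is a vanishing number of samples.

The detector that achieves this last bound is not in closed form, since it calls nearly optimal known-$c$ detectors as subroutines. Its analysis also uses the assumption that the attacker cannot see the honest observations. Removing either restriction remains open.

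## VII. APPENDIX

### A. Proof of Lemma 1

(a) We have $\int e^{\ell_\theta}d\mu_{\bar\theta}=1$. The tail bound is Ville's inequality.

(b) The function $\phi(t)=\int e^{-t\ell_\theta}d\mu_\theta$ is finite and convex on $[0,1]$, with $\phi(0)=\phi(1)=1$. Since $\mu_0\ne\mu_1$, the Cauchy–Schwarz inequality gives $\varrho=\phi(1/2)<1$. Monotone convergence of the difference quotients gives $\phi'(0+)=-I_\theta$. Markov's inequality yields
$$\mathbb P(S(n)\le y)\le e^{ty}\phi(t)^n.$$
Take $t=1/2$ for the first claim. For the second, take $t$ small enough that $e^{t(I_\theta-\epsilon)}\phi(t)<1$.

(c) Under (ME), use the same Chernoff argument for the upper tail. Under (M2), let $X_n=(S(n)-nI_\theta)/\sqrt n$. These variables converge in law to $N(0,v_\theta^2)$, and $\mathbb E[X_n^2]=v_\theta^2$. So the $X_n^2$ are uniformly integrable, and
$$n\,\mathbb P(X_n\ge\epsilon\sqrt n)\le\epsilon^{-2}\,\mathbb E[X_n^2;X_n\ge\epsilon\sqrt n]\to0.\qquad∎$$

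### B. Proof of Lemma 2

(a) Let $\tau$ be the first $n\ge1$ such that $S_i^\theta(\rho+n)-S_i^\theta(\rho)\ge Y$ for all $i\in H$. Each $J$ is nonempty and $Y\ge0$. Hence $S_J^\theta(\rho+\tau)\ge b_j$ for every pair, which means $\sigma_k^\theta(\mathbf b)\le\rho+\tau$.

The honest increments after $\rho$ are independent of the past. By Lemma 1(b),
$$\mathbb P(\tau>n\mid Y)\le\min\{1,\ se^{Y/2}\varrho^n\}.$$
Summing over $n$ gives $\mathbb E[\tau\mid Y]\le C(1+Y)$. Taking $\rho=0$ shows in particular that $m_k^\theta(\mathbf b)<\infty$.

(b) Write $\sigma=\sigma_k^\theta(\lambda\mathbf w)$ and $u=u_k(\mathbf w)$. For every pair, Wald's identity gives $|J|I_\theta\mathbb E[\sigma]=\mathbb E[S_J^\theta(\sigma)]\ge\lambda w_j$. Thus $\mathbb E[\sigma]\ge\lambda u/I_\theta$.

Conversely, $\sigma\le n$ whenever $S_i^\theta(n)\ge\lambda u$ for all $i\in H$. For $\epsilon\in(0,I_\theta)$, Lemma 1(b) therefore gives
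$$\mathbb P(\sigma>n)\le se^{-\kappa_\epsilon n}\qquad\text{for all }n\ge\lambda u/(I_\theta-\epsilon).$$
This implies $\mathbb E[\sigma^2]=O(\lambda^2)$ and $\mathbb E[(\sigma-\lambda u/I_\theta)^+]=o(\lambda)$. Combined with the lower bound on the mean, the latter gives convergence in $L^1$. ∎

### C. Proof of Corollary 2

By (8), it suffices to expand $\mathbb E[\sigma]$, where $\sigma=\sigma_c^\theta(b,\dots,b)$ and $\bar c=c$. Let
$$W(n)=\min_{J\subseteq H,\ |J|=r}S_J^\theta(n),\qquad\xi(n)=rI_\theta n-W(n),\qquad n_0=\lfloor b/(rI_\theta)\rfloor.$$
If every $r$-subset of $H$ has sum at least $b>0$, then so does every larger subset, by averaging. Hence $\sigma$ is the first time at which $W(n)\ge b$, and
$$rI_\theta\,\mathbb E[\sigma]=\mathbb E[W(\sigma)]+\mathbb E[\xi(\sigma)]. \tag{13}$$

Put $Z_n=\sum_{i\in H}|\ell_\theta(x_i(n))|$, so that $b\le W(\sigma)\le b+Z_\sigma$. For $\epsilon>0$, Wald's identity and (M2) give
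$$\mathbb E[Z_\sigma]\le\epsilon\sqrt b+\mathbb E[\sigma]\,\mathbb E[Z_1;Z_1>\epsilon\sqrt b]=\epsilon\sqrt b+o(\sqrt b).$$
Thus $\mathbb E[W(\sigma)]=b+o(\sqrt b)$.

Let $\tilde S_i(n)=S_i^\theta(n)-nI_\theta$. Orthogonality of martingale increments and Lemma 2(b) give
$$\mathbb E\big[(\tilde S_i(\sigma)-\tilde S_i(n_0))^2\big]=v_\theta^2\,\mathbb E|\sigma-n_0|=o(b).$$
Since $|\xi(\sigma)-\xi(n_0)|\le\sum_{i\in H}|\tilde S_i(\sigma)-\tilde S_i(n_0)|$, it follows that $\mathbb E[\xi(\sigma)]=\mathbb E[\xi(n_0)]+o(\sqrt b)$.

Finally, $\xi(n_0)$ is the sum of the $r$ largest among the $-\tilde S_i(n_0)$, $i\in H$. The central limit theorem and the bounded second moments of $\xi(n_0)/\sqrt{n_0}$ give $\mathbb E[\xi(n_0)]/\sqrt{n_0}\to hv_\theta$. Substituting into (13) completes the proof. ∎
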